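# How Much of a Ranking Transfers under Sublist-Level Alignment?

Claude

*Autonomous unpublished manuscript*

**Abstract.** List-level alignment adapts a ranker to a new domain by matching the distributions of whole lists of features. In practice, however, short random sublists are aligned, and the ranker is then deployed on much longer lists. We determine how much of the ranking this protects. If the $m$-item sublists of $\ell$-item lists are aligned exactly, there is a sharp transition at position $D=(\ell-\sqrt{\ell^2-m^2})/2\approx m^2/4\ell$. Before it, the output of every pointwise or greedy sequential ranker has nearly the same distribution in both domains. After it, the two distributions can be nearly disjoint. We also locate the transition for every level of alignment error. For pointwise rankers, the worst-case transfer gap in MRR, MAP and NDCG is $e^{-\Theta(D)}$.

## 1 Introduction

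Invariant representation learning adapts a model by making source and target data indistinguishable in feature space. For ranking, one must decide what counts as a data point. Early methods align individual items (Cohen et al., 2018; Tran et al., 2019). Xian et al. (2023) argue for aligning lists, and state a generalization bound in terms of the distance between the two list distributions.

The method in their passage reranking experiments lies between these choices. Memory limits them to aligning sampled lists of 31 passages, while evaluation uses lists of 1,000. A bound that requires full lists to be aligned does not cover this case. So we ask: *if only sublists are aligned, how much of the full ranking transfers?*

In this paper, we show that the answer is a prefix of the ranking, and we compute its length $D$, which we call the *horizon* (Theorem 4.2). Under exact alignment, the critical sublist length for the top $d$ positions is $2\sqrt{d(\ell-d)}$. This is far below what observing those positions would take: for $d\ll\ell^{1/3}$, a sublist of that length usually contains none of the top $d$ items. The threshold, including its constant, is the same for pointwise scorers and for rankers whose every choice depends on the earlier ones.

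We then derive bounds for ranking metrics. MRR, MAP and NDCG involve the whole list, but we show that each can be estimated without bias from two adaptively chosen items. This gives matching exponential bounds on their transfer gaps (Corollary 4.3). For positional metrics such as precision, the worst-case gap is asymptotically the weight placed beyond the horizon (Corollary 4.4).

## 2 Problem Setup

We fix a feature map and work with the feature lists $Z=(v_1,\dots,v_\ell)\in\mathcal V^\ell$, where $\mathcal V$ is any measurable space. As in Xian et al. (2023), a domain is a permutation-invariant distribution $\mu$ of such lists. Item $i$ has a label $y_i\in[0,1]$, and a ranker assigns it a rank $r_i\in[\ell]$.

**Definition 2.1 (Ranking Metrics).** For binary labels, reciprocal rank and average precision are
$$\mathrm{RR}=\max_i\frac{y_i}{r_i},\qquad \mathrm{AP}=\frac1{\sum_iy_i}\sum_i\frac{y_i}{r_i}\sum_{j:\,r_j\le r_i}y_j .$$
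For general labels, $\mathrm{NDCG}=\mathrm{IDCG}^{-1}\sum_iy_i/\log(1+r_i)$, where IDCG is the maximum of the sum over all rankings. All three are zero if every label is zero. The means of RR and AP are called MRR and MAP.

**Domain Adaptation.** We compare a source $\mu_S$ with a target $\mu_T$. To isolate the effect of alignment, we assume that $y_i=y(v_i)$ for one function $y$ in both domains. If the true labels $Y$ differ from these, our upper bounds for a metric $u$ hold after adding $\mathbb E|u(r,Y)-u(r,y(Z))|$ for each domain, by the triangle inequality.

## 3 Sublist-Level Alignment

Let $\mu^{(m)}$ be the law of $m$ items drawn without replacement from a list $Z\sim\mu$.

**Definition 3.1 (Sublist-Level Alignment).** Two domains are *$(m,\delta)$-aligned* if $\mathrm{TV}(\mu_S^{(m)},\mu_T^{(m)})\le\delta$.

Equivalently, the two error rates of every domain discriminator on sublists sum to at least $1-\delta$. Item-level alignment is the case $m=1$, and list-level alignment is the case $m=\ell$.

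**Model Setup.** Some restriction on the ranker is necessary. The uniform distributions on bit strings of even and of odd parity are $(\ell-1,0)$-aligned, and an unrestricted ranker can act on the parity. We allow arbitrary dependence on the items already placed.

**Definition 3.2 (Sequential Ranker).** Attach i.i.d. private noise to the items, writing $\tilde v_i=(v_i,\xi_i)$. At step $t$, a *sequential ranker* picks the remaining item $i_t$ that maximizes a measurable priority
$$\phi_t(\tilde v_{i_1},\dots,\tilde v_{i_{t-1}};\tilde v_i).$$
Priorities may be tuples of extended reals, compared lexicographically, and may depend on independent shared noise. Ties are broken by a uniform variable contained in $\xi_i$. The *slate of depth $d$* is $(\tilde v_{i_1},\dots,\tilde v_{i_d})$.

A ranker is *pointwise* if it sorts by a score $h(v_i)$, possibly plus i.i.d. noise. Gumbel noise gives the Plackett–Luce model. Sequential rankers also include greedy diversification, such as maximal marginal relevance (Carbonell and Goldstein, 1998), and autoregressive decoders that condition on the prefix.

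The *transfer gap at depth $d$* is
$$\Gamma_d=\sup\big|\mathbb E_{\mu_S}F(\text{slate})-\mathbb E_{\mu_T}F(\text{slate})\big| .$$
The supremum is over feature spaces, $(m,\delta)$-aligned domains, sequential rankers, and $[0,1]$-valued functions $F$ of the depth-$d$ slate and the shared noise. It is nondecreasing in $d$.

## 4 Generalization Bounds for Ranking with Sublist-Level Alignment

Two difficulties arise. First, the domains differ on an arbitrary space, and deleting one item can change every later choice of the ranker. We handle this by assigning a rank to each possible slate, which makes the problem one-dimensional (Lemma A.1). Second, extrapolating from $m$ to $\ell$ items amplifies the alignment error. The next definition accounts for this.

**Definition 4.1 (Horizon).** For $m<\ell$, let
$$\delta_j=\delta_j(\ell,m)=\prod_{i=1}^j\sqrt{\frac{(m-i)(\ell+i)}{(m+i)(\ell-i)}}\qquad(0\le j\le m),$$
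and let $\delta_j=0$ for $j>m$. The *effective length* and the *horizon* of $(m,\delta)$-alignment are
$$n=\min\{j:\delta_j\le\delta\},\qquad D=\frac{\ell-\sqrt{\ell^2-n^2}}2 .$$

Exact alignment gives $n=m$. From now on, fix $\rho\in(0,1)$ and assume $1\le m\le\rho\ell$ and $0\le\delta<1$. The constants $c,C>0$, and all implied constants, depend only on $\rho$.

**Theorem 4.2.** *For every $d\in[\ell]$:*

1. *If $d\le D$, then $\Gamma_d\le Cd\,e^{-c(D-d)^2/D}$.*
2. *If $d\ge D$, then $\Gamma_d\ge1-Cd\,e^{-c(d-D)^2/d}$.*
3. *In all cases, $\Gamma_d\ge c\,e^{-CD}$.*

*Both lower bounds hold with one-bit features and a pointwise ranker.*

As $D\to\infty$, the gap therefore rises from $0$ to $1$ within $O(\sqrt{D\log D})$ positions of $D$. No factor depends on the feature dimension, and $\ell$ enters only through $D$.

Alignment error shortens the horizon considerably. For $\delta\le1/2$,
$$D\asymp\frac m\ell\min\Big\{m,\log\frac1\delta\Big\},\qquad\text{and}\qquad D\sim\frac{m\log(1/\delta)}{2(\ell-m)}\quad\text{if }1\ll\log\frac1\delta\ll m. \tag{1}$$
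Short sublists thus give a guarantee only if $\delta$ is exponentially small in $\ell/m$.

**Corollary 4.3 (Bound for MRR, MAP and NDCG).** *Let $u$ be RR, AP or NDCG. For all $(m,\delta)$-aligned domains and all pointwise rankers,*
$$|\mathbb E_{\mu_S}u-\mathbb E_{\mu_T}u|\le\Gamma_2\le Ce^{-cD}.$$
*For each metric, some such domains and ranker have a gap of at least $ce^{-CD}$.*

Under exact alignment, the worst-case gap in these metrics vanishes if and only if $m/\sqrt\ell\to\infty$.

**Corollary 4.4 (Bound for Positional Metrics).** *Let $u=\sum_{d\le k}\alpha_d\,y_{i_d}$, where $\alpha_d\ge0$, $\sum_d\alpha_d=1$ and $k\le\ell/3$. Let $G$ be the supremum of $|\mathbb E_{\mu_S}u-\mathbb E_{\mu_T}u|$ over $(m,\delta)$-aligned domains, labelings and sequential rankers. If $D\ge2$, then with $\tau=C\sqrt{D\log D}$,*
$$\sum_{d>D+\tau}\alpha_d-O(1/D)\le G\le\sum_{d>D-\tau}\alpha_d+O(1/D).$$
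*In particular, precision at $k$ has $G=(1-D/k)_++o(1)$ as $D\to\infty$.*

**Wasserstein Alignment.** Suppose $\mathcal V$ is a metric space, and give lists the sum metric. Consider a Plackett–Luce ranker with an $L_h$-Lipschitz score, and an $L_F$-Lipschitz utility $F\in[0,1]$ of the slate's features. Then the bound in part 1 holds for $F$ with $\delta=(L_h+L_F)\,W_1(\mu_S^{(m)},\mu_T^{(m)})$, whenever this is below $1$.

## 5 An Example at the Scale of Passage Reranking

For $\ell=1000$ and $m=31$, exact alignment gives $D\approx0.24$, and reaching $D=10$ takes $m=199$. We have not optimized the constants in Theorem 4.2, so we treat these sizes directly.

**Proposition 5.1.** *There are $(31,0)$-aligned domains of 1,000-item lists, each list containing one relevant item, and a sequential ranker with the following behavior. On the source, it ranks the relevant item sixth with probability above $0.9$. On the target, it always ranks that item last. The domains remain aligned if each sublist consists of the relevant item and 30 random others.*

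This concerns what alignment can certify in the worst case, and does not conflict with the empirical gains reported by Xian et al. (2023).

## 6 Related Work

**Domain Adaptation and Sampled Lists.** Xian et al. (2023) give an example in which item-level alignment does not imply list-level alignment. We know of no analysis of the lengths in between. Rendle (2019) and Krichene and Rendle (2020) study the bias of metrics computed on sampled lists, and the latter propose corrections. Our lower bounds apply to every statistic of the sublist.

**Bounded Indistinguishability.** For one-bit items, Definition 3.1 is bounded indistinguishability of symmetric distributions, which is dual to approximate degree (Bogdanov et al., 2016). In that case, the order of magnitude of the threshold follows from Paturi (1992) when $\delta=0$. For $\delta>0$, Bogdanov et al. (2019) and Huang and Viola (2022) give tradeoffs with unspecified constants in the exponent. Part 3 of Theorem 4.2 is a variant of these results, and for $\delta=0$ it is due to Kahn et al. (1996) and Buhrman et al. (1999).

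Williamson (2026) diagonalizes hypergeometric sampling with Hahn polynomials, and truncates the expansion to bound larger marginals of symmetric bit strings. We use the same diagonalization and truncation. What parts 1 and 2 add is the location of the transition for every $\delta$, its sharpness, and its validity for adaptive selection from arbitrary items.

**Quantum Search.** For arbitrary items and $\delta=0$, the best bounds we can extract from earlier work come from the polynomial method (Beals et al., 2001). Finding the top $d$ scores (Dürr et al., 2006) shows that $m=O(\sqrt{d\ell})$ suffices for pointwise rankers. For sequential rankers, $d$ rounds of maximum finding (Dürr and Høyer, 1996) give $m=\widetilde O(d\sqrt\ell)$. That protects about $\sqrt D$ positions, whereas Theorem 4.2 protects $D$.

**Random Sampling.** The count in Lemma A.1(a) is the count of bases with a given number of violators in LP-type problems (Clarkson, 1993; Gärtner and Welzl, 2001). Our representation of NDCG uses the Laplace-transform idea behind the streaming samplers of Cohen and Geri (2019) and Pettie and Wang (2025).

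## 7 Conclusion

Aligning sublists protects a prefix of the ranking. Its length grows quadratically with the sublist length, but only logarithmically with the precision of the alignment. It is the same for the simplest scorers and for fully adaptive greedy rankers. In choosing the length of training lists, the relevant quantities are therefore the length of the deployed lists, the number of positions that matter, and the attainable alignment error.

## A Proofs for Section 4

Put $\beta=1/m-1/\ell$, so that $\beta\ell\ge\beta m\ge1-\rho$. For $1\le i<m$,
$$\beta i\ \le\ \log\frac{\delta_{i-1}}{\delta_i}=\int_{i/\ell}^{i/m}\frac{dx}{1-x^2}\ \le\ \frac{\beta i}{1-i^2/m^2}. \tag{2}$$
Since $\delta_n\le\delta<\delta_{n-1}$, we get $\log(1/\delta)\ge\beta n(n-1)/2$. If $n<m$, we also get $\log(1/\delta)\le\beta n(n+1)/(2-2n^2/m^2)$. Together with $n^2=4D(\ell-D)$, these give (1).

The square of the $i$th factor of $\delta_j$ is $1-\frac{2i(\ell-m)}{(m+i)(\ell-i)}$. Hence
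$$\delta_j(\ell,m)\le\delta_j(\ell+1,m+1). \tag{3}$$

### A.1 Ranking the Slates

Fix a list, all noise, a sequential ranker and a function $F$. Running the ranker on a $d$-set $B\subseteq[\ell]$ alone orders it as $(i_1,\dots,i_d)$, and we write $F(B)$ for the value of this slate. An item $j\notin B$ *displaces* $B$ if, for some $t$, it beats $i_t$ under $\phi_t(\tilde v_{i_1},\dots,\tilde v_{i_{t-1}};\cdot)$. For $A\supseteq B$, the *rank of $B$ in $A$* is $d$ plus the number of items of $A$ that displace $B$.

**Lemma A.1.**

*(a) For $d\le r\le|A|$, exactly $\binom{r-1}{d-1}$ sets have rank $r$ in $A$. The set of rank $d$ is the one selected from $A$.*

*(b) Let $F_r(A)\in[0,1]$ be the average of $F$ over the sets of rank $r$ in $A$. For a uniformly random $m$-set $A\subseteq[\ell]$ and $d\le s\le m$,*
$$\mathbb E\,F_s(A)=\sum_rH(s,r)F_r([\ell]),\qquad H(s,r)=\binom{r-1}{s-1}\binom{\ell-r}{m-s}\Big/\binom\ell m .$$

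*Proof.* The ranker selects $B$ from $A\supseteq B$ if and only if no item of $A$ displaces $B$. Indeed, if $B$ is selected, deleting the other items does not change the run. So the order is $(i_1,\dots,i_d)$, and nothing displaces $B$. The converse follows by induction on the step.

Let $N_r$ count the sets of rank $r$ in $A$. Grouping the $k$-subsets of $A$ by the set selected from them gives
$$\sum_rN_r\binom{|A|-r}{k-d}=\binom{|A|}k\qquad(d\le k\le|A|).$$
This system is triangular with unit diagonal. It is solved by $N_r=\binom{r-1}{d-1}$, as one sees by grouping the $k$-subsets of $[|A|]$ by their $d$th smallest element. This proves (a).

A set of rank $r$ in $[\ell]$ lies in $A$ and has rank $s$ there with probability $\binom{r-d}{s-d}\binom{\ell-r}{m-s}/\binom\ell m$. Part (b) now follows from $\binom{r-1}{d-1}\binom{r-d}{s-d}=\binom{r-1}{s-1}\binom{s-1}{d-1}$. ∎

### A.2 Discrete Chebyshev Polynomials

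Let $P_0^N,\dots,P_N^N$ be the orthonormal polynomials for counting measure on $\{0,\dots,N\}$, with positive leading coefficients. Write $\hat f_j=\langle f,P_j^N\rangle$ and $\Delta f(x)=f(x+1)-f(x)$, and let $e_x$ be the indicator of $x$. Define
$$\mathcal E_t(f)=\sum_{x=0}^{N-t}w_t(x)\,(\Delta^tf(x))^2,\qquad w_t(x)=\prod_{i=1}^t(x+i)(N+1-x-i).$$
For $M<N$, let $(K_{N,M}\psi)(x)=\mathbb E\,\psi(|A\cap[x]|)$, where $A$ is a uniformly random $M$-subset of $[N]$. The identities below are standard, and we include short proofs.

**Lemma A.2.**

*(a) $\mathcal E_t(f)=\sum_j\lambda_{t,j}\hat f_j^2$, where $\lambda_{t,j}=\prod_{i=1}^t\big(j(j+1)-i(i-1)\big)$.*

*(b) $\|\Delta^2f\|_1\le\frac3{N+1}\mathcal E_2(f)^{1/2}$.*

*(c) Let $\kappa_j=\sqrt{\frac{N+1}{M+1}}\,\delta_j(N+1,M+1)$. For $j\le M$, we have $K_{N,M}P_j^M=\kappa_jP_j^N$ and $K_{N,M}^\top P_j^N=\kappa_jP_j^M$. For $j>M$, we have $K_{N,M}^\top P_j^N=0$.*

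*(d) $\Delta K_{N,M}=\frac MNK_{N-1,M-1}\Delta$ for $M\ge1$.*

*Proof.* (a) The polynomial $w_t$ vanishes at $-t,\dots,-1$ and at $N-t+1,\dots,N$. So the symmetric operator $(\Delta^t)^\top w_t\Delta^t$ sends a polynomial $f$ to $(-1)^t\Delta^t[w_t\Delta^tf](x-t)$, with no boundary terms. It annihilates degrees $j<t$. For $j\ge t$, it preserves the degree and multiplies the leading coefficient by $(j+t)!/(j-t)!=\lambda_{t,j}$. Hence $P_j^N$ is an eigenvector with eigenvalue $\lambda_{t,j}$.

(b) We may assume $N\ge2$. For $x\le N/2-1$, we have $w_2(x)\ge(x+1)(x+2)N(N+2)/4$. By the symmetry $x\mapsto N-2-x$,
$$\sum_x\frac1{w_2(x)}\le\frac8{N(N+2)}\le\frac9{(N+1)^2}.$$
Now apply Cauchy–Schwarz.

(c) By Vandermonde's identities, $K$ maps $\binom sj$ to $\binom xj\binom Mj/\binom Nj$, and $K^\top$ maps $\binom{x+j}j$ to $\binom{s+j}j\binom{N+j+1}{M+j+1}/\binom NM$. Neither map raises degrees. So $KP_j^M$ has degree $j$ and is orthogonal to all lower degrees, which makes it a positive multiple of $P_j^N$. The claims about $K^\top$ follow with the same multiples. The square of the multiple is the product of the two factors above, which equals $\kappa_j^2$.

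(d) The counts $|A\cap[x+1]|$ and $|A\cap[x]|$ differ only if $x+1\in A$. Condition on this event, which has probability $M/N$. ∎

For $f$ on $\{0,\dots,N\}$, let $\partial f=(\Delta^2)^\top f$. This is a function on $\{0,\dots,N+2\}$ with sum zero. Put
$$\|f\|_*=8\|f\|_2+\tfrac3{N+1}\mathcal E_2(f)^{1/2}.$$
By Lemma A.2(a), deleting coefficients $\hat f_j$ cannot increase this norm.

**Lemma A.3.** *We have $\|\partial f\|_1\le\|f\|_*$. If $N=\ell-2$ and $\hat f_j=0$ for all $j<J$, then $\|K_{\ell,m}^\top\partial f\|_1\le\delta_J\|f\|_*$.*

*Proof.* The entries of $\partial f$ are those of $\Delta^2f$, together with boundary entries of total size at most $8\|f\|_\infty$. So the first claim follows from Lemma A.2(b).

For the second claim, if $m=1$ then $\Delta^2K_{\ell,m}=0$. Otherwise, Lemma A.2(d) gives $K_{\ell,m}^\top\partial f=\frac{m(m-1)}{\ell(\ell-1)}\partial K_{\ell-2,m-2}^\top f$. By the first claim, Lemma A.2(a,c) and (3), its $1$-norm is at most
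$$\frac{m(m-1)}{\ell(\ell-1)}\Big(\frac{\ell-1}{m-1}\Big)^{3/2}\delta_J\|f\|_*=\frac m\ell\sqrt{\frac{\ell-1}{m-1}}\;\delta_J\|f\|_* .$$
The prefactor is at most $1$, because $x^2/(x-1)$ increases for $x\ge2$. ∎

### A.3 Proof of Theorem 4.2

Put $\gamma=\sqrt{1-\rho^2}$ and $Q(x)=4x(\ell-x)$. Then $Q(D)=n^2\le4D\ell$ and $\ell-2D\ge\gamma\ell$. Let
$$t=\lfloor\gamma|d-D|/16\rfloor .$$
If $\gamma t<5$, then $|d-D|$ is bounded, and parts 1 and 2 are trivial for large $C$. So assume $\gamma t\ge5$ in those parts. Then $t\asymp|d-D|$ and $16t\le\gamma\ell$. It follows that $D+4t\le\ell/2$ and
$$Q(x')-Q(x)\ge2\gamma\ell(x'-x)\qquad(0\le x\le x'\le D+4t). \tag{4}$$

**Part 1.** Note that $d\le D\le m/2$. Condition on the shared noise, and set
$$\sigma(r)=\mathbb E_{\mu_S}F_r([\ell])-\mathbb E_{\mu_T}F_r([\ell])\in[-1,1]\qquad(d\le r\le\ell).$$
We must bound $|\sigma(d)|$. The quantity $F_s(A)$ depends only on the sublist $A$ and its noise. So alignment and Lemma A.1 give
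$$|(H\sigma)(s)|\le\delta\qquad(d\le s\le m). \tag{5}$$
Since $H(s,s)>0$ and $H(s,r)=0$ for $r<s$, we can define $\sigma(d-1),\dots,\sigma(1)$ in turn so that $(H\sigma)(s)=0$ for $s<d$. The new values need not lie in $[-1,1]$. Let $b=\max_{r\le d}|\sigma(r)|$, attained at $r_0$.

Take $N=\ell+1$, $M=m+1$ and $f(x)=(r_0-x)_+$. Then $\Delta^2f=e_{r_0-1}$ and $\mathcal E_2(f)\le2d^2(N+1)^2$. Let $J=\lfloor\sqrt{Q(D-t)}\rfloor<n$, and split $f=f_{\rm lo}+f_{\rm hi}$ into its components of degree at most $J$ and above $J$.

By Lemma A.2(c), $f_{\rm lo}=K_{N,M}\psi$ with $\psi=\sum_{j\le J}\kappa_j^{-1}\hat f_jP_j^M$. The matrix $H$ equals $\frac m\ell K_{\ell-1,m-1}^\top$ with both indices shifted by one. Applying Lemma A.2(d) twice therefore gives
$$\sigma(r_0)=\sum_{r=1}^\ell\Delta^2f_{\rm hi}(r-1)\,\sigma(r)+\frac MN\sum_{s=1}^m\Delta^2\psi(s-1)\,(H\sigma)(s). \tag{6}$$

*Low degrees.* By (3), $\kappa_j\ge\delta_J$ for $j\le J$. So Lemma A.2(a,b) and (5) bound the second term of (6) in absolute value by $5d\,\delta/\delta_J$. By $\delta<\delta_{n-1}$, (2) and (4),
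$$\delta/\delta_J\le e^{-\beta(n^2-J^2-n-J)/2}\le e^{-(1-\rho)(\gamma t-1)} .$$

*High degrees.* The function $\Delta^tf$ is supported on $x<d$ and has $1$-norm at most $2^{t-2}$. For $x<d$ and $3\le i\le t$, we have $x+i\le D-2t$, and so
$$4(x+i)(N+1-x-i)\le Q_-:=Q(D-2t)+4\ell .$$
Thus $\mathcal E_t(f)\le2d^2(N+1)^2Q_-^{t-2}$.

Put $Q_+=(J+1)^2-t^2\le4D\ell$. By (4),
$$Q_+-Q_-\ge2\gamma\ell t-\gamma\ell t/16-4\ell\ge\gamma\ell t .$$
For $j>J$, we have $\lambda_{t,j}\ge\lambda_{2,j}Q_+^{t-2}$. Hence $\mathcal E_2(f_{\rm hi})\le\mathcal E_t(f)/Q_+^{t-2}$, and Lemma A.2(b) gives
$$\|\Delta^2f_{\rm hi}\|_1\le5d\,(Q_-/Q_+)^{(t-2)/2}\le5d\,e^{-\gamma t(t-2)/8D}.$$

Since $t\le D$, equation (6) now yields $b\le Cd\,e^{-ct^2/D}\max(b,1)$. The proof is complete because $|\sigma(d)|\le\min(b,1)=b/\max(b,1)$.

**Part 2.** A distribution $\pi$ on $\{0,\dots,\ell\}$ defines a domain with one-bit features: draw $x\sim\pi$, then a uniformly random string with $x$ ones. For two such domains, the sublist laws are at total variation distance $\frac12\|K_{\ell,m}^\top(\pi_S-\pi_T)\|_1$. If the ranker sorts by the bit, its slate reveals $\min(x,d)$.

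Take $N=\ell-2$, $x_0=\lfloor D\rfloor+2t$ and $f=2^{-t}(\Delta^t)^\top e_{x_0}$. Then $\partial f$ consists of alternating binomial coefficients, scaled so that $\|\partial f\|_1=4$. It is supported on $x\le x_0+t+2<d$. Moreover, $\|f\|_2\le1$ and $\mathcal E_2(f)\le16d^2(N+1)^2$, so $\|f\|_*\le20d$.

Let $J=\lceil\sqrt{Q(D+t)}\rceil$, and split $f=f_{\rm lo}+f_{\rm hi}$ into degrees below $J$ and at least $J$. For $j<J$,
$$j(j+1)\le Q_-:=Q(D+t)+\ell .$$
Since $D+2t\le x_0+i\le D+3t$ for $1\le i\le t$,
$$4^tw_t(x_0)\ge Q_+^t,\qquad Q_+:=Q(D+2t)-2\ell .$$
Here $Q_+\le4d\ell$, and $Q_+-Q_-\ge\gamma\ell t$ by (4). By Lemma A.2(a),
$$\|f_{\rm lo}\|_2^2=\langle f,f_{\rm lo}\rangle=2^{-t}\Delta^tf_{\rm lo}(x_0)\le\Big(\frac{\mathcal E_t(f_{\rm lo})}{4^tw_t(x_0)}\Big)^{1/2}\le\Big(\frac{Q_-}{Q_+}\Big)^{t/2}\|f_{\rm lo}\|_2 .$$
So $\|f_{\rm lo}\|_2\le e^{-\gamma t^2/8d}$. Also $\mathcal E_2(f_{\rm lo})^{1/2}\le4d\ell\|f_{\rm lo}\|_2$. Therefore
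$$\|\partial f_{\rm lo}\|_1\le\|f_{\rm lo}\|_*\le\varepsilon:=32d\,e^{-(1-\rho)\gamma t^2/8d}.$$

We show that $\Gamma_d\ge1-\varepsilon$, and may assume $\varepsilon<1$. The function $\nu=\partial f_{\rm hi}$ has sum zero, $\|\nu\|_1\ge3$, and $\sum_{x\ge d}|\nu(x)|\le\varepsilon$. Let $\pi_S$ and $\pi_T$ be its normalized positive and negative parts.

By (2) and (4), $\delta_J\le\delta e^{-(1-\rho)\gamma t}$, which is trivial if $J\ge m$. By Lemma A.3, the distance between the sublist laws is
$$\frac{\|K_{\ell,m}^\top\nu\|_1}{\|\nu\|_1}\le7d\,\delta e^{-(1-\rho)\gamma t}\le\varepsilon\delta\le\delta .$$
The slate determines whether the event $\{x<d,\ \nu(x)>0\}$ occurs. This event has probability at least $1-\varepsilon$ on the source and $0$ on the target.

**Part 3.** We construct aligned one-bit domains with $\pi_S(0)-\pi_T(0)\ge ce^{-CD}$. This suffices, because the first item reveals whether $x=0$. If $\ell<4/(1-\rho)$, the two parity distributions give a difference of $2^{1-\ell}$.

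Otherwise, take $N=\ell-2$. Let $f$ be the part of $e_0$ of degree at least $n$, and put $\nu=\partial f$. Since $\|e_0\|_*\le13$, Lemma A.3 gives $\|\nu\|_1\le13$ and $\|K_{\ell,m}^\top\nu\|_1\le13\delta$. Complete $\frac2{13}\nu^+$ and $\frac2{13}\nu^-$ to distributions $\pi_S,\pi_T$ by adding equal mass at $\ell$. The resulting domains are $(m,\delta)$-aligned.

The standard norm formula (see Williamson, 2026, eq. (7)) says that $P_j^N(0)^2=\frac{(2j+1)\,N!^2}{(N+j+1)!\,(N-j)!}$. These terms telescope:
$$\nu(0)=\sum_{j\ge n}P_j^N(0)^2=\prod_{i=0}^{n-1}\frac{N-i}{N+1+i}\ge e^{-n^2/(N-n)}\ge e^{-8D/(1-\rho)} .$$
Since $\pi_S(0)-\pi_T(0)=\frac2{13}\nu(0)$, this finishes the proof. ∎

**The Wasserstein Version.** Part 1 uses alignment only through (5). Shifting a Gumbel distribution by $a$ moves it by at most $|a|$ in total variation. So for two sublists at distance $\eta$, the noisy scores can be coupled to agree with probability at least $1-L_h\eta$. When they agree, every set has the same order and rank in both sublists, and the values of $F_s$ differ by at most $L_F\eta$. Integrating over couplings of the sublist laws gives (5) with the stated $\delta$. ∎

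### A.4 Proofs of the Corollaries

**Lemma A.4.** *Fix a pointwise ranker, and let $u$ be RR, AP or NDCG. There are a sequential ranker and an event determined by its depth-2 slate and shared noise whose probability, on every list, equals the expected value of $u$.*

*Proof.* Condition on the noise of the given ranker, which fixes the ranks $r_i$. Whether one item is ranked above another depends only on those two items. If all labels are zero, the first pick has label zero and we reject. Assume from now on that some label is positive.

*RR and AP.* The first pick $i$ is the highest-ranked relevant item for RR. For AP, it is a uniformly random relevant item, chosen using private noise. Give all items fresh uniform marks, and let $j$ have the largest mark among the $r_i$ items ranked at or above $i$. A second pick, with priority (ranked above $i$, mark), determines $j$. For RR, accept if $j=i$. For AP, accept if $j$ is relevant.

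*NDCG.* Let $W(k)=\sum_{r\le k}1/\log(1+r)$ and $W'(k)=\log(1+k)$. We first find random variables $p,p'\in(0,1)$ and constants $a,a'>0$ such that
$$\mathbb E[1-(1-p)^k]=aW(k),\qquad\mathbb E[1-(1-p')^k]=a'W'(k)\qquad(0\le k\le\ell).$$
The increments of $W$ and $W'$ are
$$\frac1{\log(1+k)}=\int_0^\infty(1+k)^{-s}ds,\qquad\log\frac{k+1}k=\int_0^\infty e^{-kx}\,\frac{1-e^{-x}}x\,dx .$$
Each has the form $\int e^{-kx}\eta(dx)$ for a positive measure $\eta$ on $(0,\infty)$, since $(1+k)^{-s}$ is the Laplace transform of a gamma law.

By Richter (1957), the integrals of finitely many integrable functions against a positive measure can be matched by a finitely supported positive measure. So for $1\le k\le\ell$, we may take $\eta$ finitely supported. Draw $x$ with probability proportional to $\eta(\{x\})/(e^x-1)$, and put $p=1-e^{-x}$. Then $\mathbb E[p(1-p)^{k-1}]$ is proportional to the $k$th increment, as required. Construct $p'$ in the same way.

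Now use the shared noise to generate an infinite i.i.d. sequence of tests $(\theta,p)$, where $\theta$ is uniform on $[0,1]$ and independent of $p$. Item $i$ *passes* a test if $y_i>\theta$ and a fresh private coin of bias $p$ shows heads. Pick the item with the earliest pass, breaking ties in favor of the higher-ranked item. From here on, $\theta$ denotes the threshold of that test.

Let $r_i^\theta=|\{j:r_j\le r_i,\ y_j>\theta\}|$. In a single test with threshold $\theta$, item $i$ is the highest-ranked passer with probability $a\mathbf 1[y_i>\theta]/\log(1+r_i^\theta)$. Summing over $i$ and integrating over $\theta$ gives
$$a\int_0^1W(|\{j:y_j>\theta\}|)\,d\theta=a\cdot\mathrm{IDCG}.$$
So the pair $(i,\theta)$ has density
$$\frac{\mathbf 1[y_i>\theta]}{\mathrm{IDCG}\cdot\log(1+r_i^\theta)} .$$

Next run an independent sequence of tests with biases distributed as $p'$ and no thresholds. Restrict attention to the $r_i$ items ranked at or above $i$, and take the first test that one of them passes. Accept if one of these passers has label above $\theta$. This has probability $\log(1+r_i^\theta)/\log(1+r_i)$. The event is determined by $i$ and a second pick with priority (ranked above $i$, earliest pass, label above $\theta$). The total acceptance probability is
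$$\frac1{\mathrm{IDCG}}\sum_i\int_0^1\frac{\mathbf 1[y_i>\theta]}{\log(1+r_i)}\,d\theta=\mathrm{NDCG}.\qquad∎$$

*Proof of Corollary 4.3.* Lemma A.4 bounds the gap by $\Gamma_2$. Part 1 of Theorem 4.2 gives $\Gamma_2\le Ce^{-cD}$ for $D\ge4$, and this bound is trivial for smaller $D$. For the lower bound, take the domains from part 3, with the bit serving as both label and score. All three metrics then equal $\mathbf 1[x>0]$. ∎

*Proof of Corollary 4.4.* We may assume that $D$ is large. We have $G\le\sum_d\alpha_d\Gamma_d$. If the constant in $\tau$ is large enough, part 1 gives $\Gamma_d=O(1/D)$ for $d\le D-\tau$. This proves the upper bound.

For the lower bound, we may assume that $d_0=\lfloor D+\tau\rfloor<k$. Part 2 provides aligned one-bit domains and an event, determined by the first $d_0$ picks, with probability $1-O(1/D)$ on the source and $0$ on the target. Append an independent fair binary label to each item, which preserves alignment. After step $d_0$, let the ranker prefer label $1$ if the event occurred, and label $0$ otherwise.

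The first $d_0$ positions have expected label $1/2$ in both domains. By Hoeffding's inequality, each label occurs at least $\ell/3\ge k$ times, except with probability $2e^{-\ell/18}=O(1/D)$. In that case the preferred label is available at every step up to $k$. So each position after $d_0$ has a gap of $1-O(1/D)$. ∎

## B Proofs for Section 5

*Proof of Proposition 5.1.* Following Špalek (2008), take the 33 nodes $\{2\}\cup\{i^2:0\le i\le31\}$. The divided-difference weights $\nu(x)\propto1/\prod_{x'\ne x}(x-x')$ alternate in sign and annihilate all polynomials of degree at most 31. After scaling,
$$\nu(i^2)=\frac{(-1)^i\,b_i}{i^2-2}\quad(i\ge1),\qquad b_i=\binom{62}{31-i}\Big/\binom{62}{31}.$$
Thus $\nu(1)+\nu(4)=b_1+b_2/2>1.4$. The other positive weights sum to at most
$$b_4\sum_{i\ge4\text{ even}}\frac1{i(i-2)}=\frac{b_4}4<0.151 .$$

Draw $x$ from the normalized positive part of $\nu$ on the source, and from the normalized negative part on the target. Form a randomly ordered list with one relevant item, $x$ marked irrelevant items, and $999-x$ unmarked ones. Under either sampling scheme, the probability of each sublist is a polynomial in $x$ of degree at most 31. So the domains are exactly aligned.

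The ranker fills five positions with irrelevant items, marked ones first. This reveals whether $x\in\{1,4\}$. If so, it places the relevant item next, and otherwise it places that item last. The event has probability above $1.4/1.551>0.9$ on the source, and probability $0$ on the target. ∎
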